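# On the Linear Capacity of Quantum Private Information Retrieval from Weakly Self-Dual Storage Codes with Arbitrary Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear quantum private information retrieval (QPIR), entangled servers apply the answers of a linear PIR scheme as Pauli operations. This can at most double the classical rate, and known constructions reach the factor two by tailoring the scheme to the quantum measurement. We show that a condition on the storage code alone suffices: the star square of its dual should contain no word of weight one. All weakly self-dual codes and all generalized Reed–Solomon codes of rate at least 1/2 qualify. For such codes, in the limit of many files, the linear QPIR capacity is exactly twice the classical linear capacity. This holds for every collusion pattern, every pattern of unresponsive servers and secret-shared storage, and server secrecy costs nothing. For MDS codes the condition is also necessary, already without collusion. It can nevertheless be almost dispensed with if the encoding is only required to be linear over the prime field. For almost every MDS code of rate at least 1/2 over a field of large extension degree, with all servers responding, we come arbitrarily close to twice the classical linear capacity for all collusion patterns at once.

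## I. Introduction

Private information retrieval (PIR) lets a user download one of several files without disclosing which one [2]. Its capacity is known for non-colluding servers with replicated [3] or MDS-coded [4] storage. When the servers are both coded and colluding, a variety of linear schemes compete. There are star-product schemes [5], schemes for non-threshold collusion patterns [6] and non-MDS codes [7], and a scheme that works for every MDS code [8]. Others use decoders that depend on the user's private randomness [9], [10]. The known capacity results in this setting concern special parameters or restricted classes of schemes [9]–[12].

In quantum PIR (QPIR), the servers share entanglement and answer classical queries with quantum systems [13], [14]. Allaix, Song, Holzbaur, Pllaha, Hayashi and Hollanti [1] proved that stabilizer and dimension-squared QPIR schemes induced from a class of classical schemes have at most twice the capacity of that class. They attained the bound for strongly linear PIR from generalized Reed–Solomon (GRS) codes, by choosing a query code whose star product with the storage code is weakly self-dual. They also pointed out that a classical scheme need not induce a quantum one.

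Later constructions cover secure storage and faulty servers, again by using the GRS structure of one particular scheme [15], [16]. For an arbitrary public decoding matrix, the known protocols pay for the lack of self-orthogonality with extra qudits [17]–[19]. It has thus remained unclear whether the factor two is a feature of a few schemes or of coded PIR itself.

### A. Contributions

We show that, for a large family of storage codes, the upper bound of [1] is asymptotically attained for the class of *all* linear schemes under *every* collusion pattern. Let $c$ be the classical linear capacity in the limit of many files. We prove that the linear QPIR capacity tends to $2c$ whenever $\mathcal C^\perp\star\mathcal C^\perp$ has no word of weight one, where $\mathcal C$ is the storage code. The code need not be MDS. The proof is a transformation of schemes, so it applies even where the value of $c$ is unknown. Table I lists this result and its companions.

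**Table I.** Results in the limit of many files. The last four rows assume that all servers respond and that the storage is not secret-shared. Here $z=\binom{n-t}{k}/\binom nk$.

| Storage code | Collusion | Result | Ref. |
|---|---|---|---|
| GRS | any $t$ servers | capacity $\min\{1,2(n-k-t+1)/n\}$ when induced from strongly linear PIR | [1] |
| no weight-one word in $\mathcal C^\perp\star\mathcal C^\perp$ | any pattern | linear capacity $2c$ | Thm. IV.1 |
| any other MDS code | none | linear capacity below $2c$ | Thm. IV.2 |
| almost every MDS code with $k\ge n/2$, large extension degree | any pattern | rate $2c/(1+\epsilon)$ | Thm. IV.3 |
| any linear code | any pattern | rate $2c/(1+c)$ | Thm. IV.4 |
| any MDS code | any $t\le n-k$ servers | rate $2z-z^2$ | Thm. IV.4 |

There are two obstacles to such a transformation.

First, the decoder of a linear scheme may depend on the user's secret, whereas the entangled state is fixed in advance. We show that any linear scheme for $m$ files can be replaced, at a loss of $O(1/m)$ in rate, by one with a public decoder. The resulting schemes are vector versions of star-product schemes. For replicated storage they correspond to the span programs used in [20].

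Second, the observables that the user needs must commute. This is immediate if the storage code is weakly self-dual and each server receives one query from a code containing the all-one vector. In general, however, servers receive many queries, with no component in common. We use the queries themselves to map every decoding vector into copies of $\mathcal C^\perp$, and we pull the local commutation relations back along this map. In the language of [18], the rank minimization that counts the extra qudits then has value zero.

For almost all codes we replace exact self-duality by an approximate one, built from the monomial sets of Cadambe–Jafar interference alignment [21]. Our condition on $\mathcal C^\perp\star\mathcal C^\perp$ is a linear dependence among squares of linear forms, as in the true-complexity criterion of Gowers and Wolf [22]. Manners [23] showed that the quantitative force of that criterion depends on the coefficients of the forms, and Theorem IV.3 is similar in spirit.

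Our upper bounds concern linear schemes only. We do not prove exact doubling for storage codes of rate below $1/2$.

### B. Organization

Section II contains preliminaries, and Section III defines the classes of schemes. The main results are stated in Section IV. Section V gives the constructions and Section VI the upper bounds. Section VII lists open problems.

## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$, and $q=p^e$ with $p$ prime. For matrices of equal size, $\langle X,F\rangle=\sum_{i,j}X_{ij}F_{ij}$. The star product $\mathcal C\star\mathcal D$ is the span of the coordinatewise products of words of $\mathcal C$ and $\mathcal D$.

We often split $N=d_1+\dots+d_n$ coordinates among $n$ servers. A matrix with $N$ columns is then written $Q=(Q_1|\cdots|Q_n)$, and $Q_T$ consists of the blocks indexed by $T\subseteq[n]$. A column vector $\pi\in\mathbb F_q^N$ has blocks $\pi_s$. It is *supported on* $R$ if $\pi_s=0$ for all $s\notin R$.

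### B. Linear codes and distributed data storage

Let $\mathcal C$ be an $[n,k]$ linear code over $\mathbb F_q$, with generator matrix $G$ and nonzero columns $g_1,\dots,g_n$. Fix $1\le k_0\le k$.

There are $m\ge2$ independent uniform files $W^i\in\mathbb F_q^{\beta\times k_0}$. Each is padded with $k-k_0$ independent uniform columns to give $X^i\in\mathbb F_q^{\beta\times k}$, whose rows are called *stripes*. Ordinary storage has $k_0=k$, and $k_0<k$ models secret-shared storage. The matrices $X^i$ are stacked into $X$, and server $s$ stores $Y_s=Xg_s$.

*Remark 1.* We may read $a$ stripes over $\mathbb F_q$ as one stripe over $\mathbb K=\mathbb F_{q^a}$, encoded by the same matrix $G$. Since $\mathbb K$-linear maps are $\mathbb F_q$-linear, we are free to enlarge the field when constructing linear schemes.

**Definition II.1.** The code $\mathcal C$ satisfies the *square condition* if $\mathcal C^\perp\star\mathcal C^\perp$ contains no word of weight one.

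A weakly self-dual code, meaning one with $\mathcal C^\perp\subseteq\mathcal C$, satisfies the condition, because every word of the square has coordinate sum zero. This includes the binary Reed–Muller codes of rate at least $1/2$. A GRS code with $n/2\le k<n$ satisfies it too, because the square is a GRS code of dimension $2(n-k)-1<n$.

**Lemma II.1.** Suppose that $\mathcal C$ satisfies the square condition and that $\mathbb K\supseteq\mathbb F_q$ has more than $n$ elements. Then there are nonzero $\lambda_1,\dots,\lambda_n\in\mathbb K$ such that $\sum_s\lambda_sh_sh'_s=0$ for all $h,h'$ in the $\mathbb K$-span of $\mathcal C^\perp$.

*Proof.* No coordinate vanishes identically on $(\mathcal C^\perp\star\mathcal C^\perp)^\perp$. A uniform vector in the $\mathbb K$-span of this space therefore has a zero coordinate with probability at most $n/|\mathbb K|<1$. ∎

### C. Stabilizer formalism

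Let $\mathbb F$ be a finite field of characteristic $p$, with trace $\operatorname{tr}$ to $\mathbb F_p$. On $N$ qudits of dimension $|\mathbb F|$, define
$$\mathsf X(x)|v\rangle=|v+x\rangle,\qquad \mathsf Z(y)|v\rangle=\exp\big(2\pi i\operatorname{tr}(y\cdot v)/p\big)|v\rangle .$$
In dual bases, these operators are tensor products of the corresponding operators over any subfield. We use the following standard fact, the CSS case of [1, Proposition II.2].

**Proposition II.1.** Let $\mathcal S,\mathcal S'\subseteq\mathbb F^N$ be mutually orthogonal subspaces. Let $\sigma(\mathcal S,\mathcal S')$ be the maximally mixed state on the common fixed space of all $\mathsf Z(u)$, $u\in\mathcal S$, and all $\mathsf X(u')$, $u'\in\mathcal S'$. Apply $\mathsf X(x)\mathsf Z(y)$ to this state.

1. The resulting state depends only on the values $u\cdot x$ for $u\in\mathcal S$ and $u'\cdot y$ for $u'\in\mathcal S'$.
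2. From any set of qudits, one can measure without error all of these values for which $u$ or $u'$ is supported on that set.

Indeed, the resulting state is maximally mixed on a joint eigenspace of these commuting operators, and the eigenvalues encode the stated values.

## III. Notions of PIR

### A. Classical PIR

A *collusion pattern* is a family $\mathcal T$ of subsets of $[n]$ whose union is $[n]$. A *response pattern* is a nonempty family $\mathcal R$ of subsets of $[n]$. The *plain setting* is the case $k_0=k$ and $\mathcal R=\{[n]\}$.

**Definition III.1 (Linear PIR).** To retrieve file $\iota$, the user draws matrices $Q_s\in\mathbb F_q^{m\beta\times d_s}$, independently of $X$. Server $s$ receives $Q_s$ and answers $B_s=Y_s^\top Q_s$. We require the following.

- *User secrecy:* for each $T\in\mathcal T$, the distribution of $(Q_s)_{s\in T}$ does not depend on $\iota$.
- *Correctness:* for each $\iota$, each possible $Q$ and each $R\in\mathcal R$, the answers $B_R$ determine $W^\iota$.

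The widths $d_s$ may be random. The rate is $\beta k_0/\mathbb E[N]$, where $N=\sum_sd_s$. We write $c_m$ for the supremum of the rates, and $c=\lim_{m\to\infty}c_m$.

User secrecy makes $\mathbb E[N]$ independent of $\iota$. The limit exists by Lemma V.2. Suprema over empty sets are taken to be zero.

For a matrix $Q$ with $N$ columns and $\pi\in\mathbb F_q^N$, put
$$Q\circ\pi=\sum_{s=1}^nQ_s\pi_sg_s^\top .$$
The row vector $B=(B_1|\cdots|B_n)$ then satisfies
$$B\pi=\langle X,Q\circ\pi\rangle. \tag{1}$$

**Definition III.2 (Static scheme).** A *static scheme* consists of fixed widths $d_s$ and matrices $A\in\mathbb F_q^{M\times N}$ and $E\in\mathbb F_q^{\beta\times N}$ with two properties.

- **(S1)** For each $T\in\mathcal T$, the rows of $E_T$ lie in the row space of $A_T$.
- **(S2)** For each $R\in\mathcal R$ and each $F\in\mathbb F_q^{\beta\times k}$ whose last $k-k_0$ columns are zero, some $\pi$ supported on $R$ has $A\circ\pi=0$ and $E\circ\pi=F$.

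Its rate is $\beta k_0/N$, and its *decoding space* is $P=\{\pi:A\circ\pi=0\}$. It is *reduced* if every $A_s$ has full column rank.

### B. Quantum PIR (QPIR)

We use the model of [1], with zero error and with answer dimensions that may differ between servers. The servers share a state that is independent of the files and the queries. Each applies a quantum operation, depending on its storage and its classical query, and sends a system $\mathcal A_s$.

User secrecy is defined as above. For each $R\in\mathcal R$, the user must be able to recover $W^\iota$ from $\mathcal A_R$. The rate is $\log|\text{file alphabet}|\,/\sum_s\log\dim\mathcal A_s$. The scheme is *symmetric* if, for fixed $\iota$ and fixed queries, the received state depends on $X$ only through $X^\iota$.

**Definition III.3 (Linear QPIR).** A QPIR scheme is *linear* if server $s$ holds a fixed number $d_s$ of $q$-dimensional qudits, receives $Q_s,Q'_s\in\mathbb F_q^{m\beta\times d_s}$, applies $\mathsf X(Y_s^\top Q_s)\mathsf Z(Y_s^\top Q'_s)$, and sends its qudits. The shared state and the user's measurement are arbitrary. It is a *linear stabilizer* scheme if the shared state has the form $\sigma(\mathcal S,\mathcal S')$.

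For $m$ files, we write $C_m^{\rm lin}$ for the capacity of linear schemes, $C_m^{\rm s}$ for that of all symmetric schemes, and $C_m^{\rm stab,s}$ for that of symmetric linear stabilizer schemes. Like $c$, these depend on the code, on $k_0$ and on the patterns.

## IV. Main results

Our first result determines the asymptotic linear QPIR capacity in terms of the classical one.

**Theorem IV.1 (Doubling).** Suppose that $\mathcal C$ satisfies the square condition. For all $k_0$, $\mathcal T$, $\mathcal R$ and $m$,
$$2c\ \le\ C_m^{\rm stab,s}\ \le\ C_m^{\rm lin}\ \le\ 2c+\frac{2k_0|\mathcal T|}{m}.$$
In particular, both capacities tend to $2c$ as $m\to\infty$.

For MDS codes, the hypothesis cannot be weakened.

**Theorem IV.2 (Converse without the square condition).** For each $n$ there is $\gamma(n)>0$ with the following property. Let $\mathcal C$ be an $[n,k]$ MDS code, over any finite field, that violates the square condition. In the plain setting without collusion,
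$$\limsup_{m\to\infty}C_m^{\rm lin}\le 2\Big(1-\frac kn\Big)-\gamma(n)\le 2c-\gamma(n).$$

Together, the two theorems show that collusion never creates an obstacle to doubling.

**Corollary IV.1.** For an MDS code, the following are equivalent.

1. The code satisfies the square condition.
2. $C_m^{\rm lin}\to2c$ in the plain setting without collusion.
3. $C_m^{\rm stab,s}\to2c$ for all $k_0$, $\mathcal T$ and $\mathcal R$.

*Remark 2.* If $n\le\binom{n-k+1}{2}$, then all but a fraction $O_n(1/q)$ of the MDS codes violate the square condition (compare [24]). Indeed, let $h_s$ be the columns of a parity-check matrix. The square is all of $\mathbb F_q^n$ when the matrices $h_sh_s^\top$ are linearly independent. Matrices of the form $hh^\top$ span the symmetric matrices, so independence holds outside the zero set of a nonzero polynomial of degree $2n$.

Most of these codes can still be nearly doubled, by encodings that are linear only over the prime field.

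**Theorem IV.3 (Almost all MDS codes).** Let $n/2\le k<n$ and $\epsilon,\eta>0$. There is $e_0$ such that, for every prime $p$ and every $e\ge e_0$, all but a fraction $\eta$ of the $[n,k]$ MDS codes over $\mathbb F_{p^e}$ have the following property. In the plain setting, for every collusion pattern and every $m$,
$$C_m^{\rm s}\ge\frac{2c}{1+\epsilon}.$$

Our last result needs no assumption on self-duality or on the code rate.

**Theorem IV.4 (Arbitrary codes).** In the plain setting, the following hold for every $m$.

(a) For every linear code and every collusion pattern, $C_m^{\rm stab,s}\ge2c/(1+c)$.

(b) For every $[n,k]$ MDS code, if any $t$ servers may collude and $1\le t\le n-k$, then
$$C_m^{\rm stab,s}\ge 2z-z^2,\qquad z=\binom{n-t}{k}\Big/\binom nk .$$

The number $z$ is the asymptotic rate of the scheme of Zhang and Ge [8], so $c\ge z$. Theorems IV.1 and IV.3 therefore raise the bound in (b) to $2z$ and $2z/(1+\epsilon)$ for the codes they cover. For comparison, the worst-case guarantee of [18] for a public decoder of rate $z$ is $2z/(1+z)$, and [19] obtains $3z/2$ for a generic class of decoders with $z\le1/2$.

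## V. Achievability

### A. Reduction to static schemes

**Lemma V.1.** A static scheme gives a linear PIR scheme of the same rate for every $m$. Its answers satisfy
$$B\pi=\langle X^\iota,E\circ\pi\rangle\qquad(\pi\in P). \tag{2}$$

*Proof.* Choose $Z\in\mathbb F_q^{m\beta\times M}$ uniformly, and obtain $Q$ from $ZA$ by adding $E$ to the rows of file $\iota$. By (S1), the rows of $Q_T$ are independent and uniform in the row space of $A_T$, whatever $\iota$ is. Since $(ZA)\circ\pi=Z(A\circ\pi)$, equation (2) follows from (1). Correctness follows from (2) and (S2). ∎

**Lemma V.2.** Let $c_*$ be the supremum of the rates of reduced static schemes. Then
$$c_*\le c_m\le c_*+k_0|\mathcal T|/m .$$
In particular, $c=c_*$.

*Proof.* The first inequality is Lemma V.1. For the second, take a linear scheme of rate $\rho>k_0|\mathcal T|/m$. Let $Q^i$ be the rows of $Q$ belonging to file $i$, and let $Q^{-i}$ be the other rows. Define
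$$\Delta_T(Q,i)=\operatorname{rank}Q_T-\operatorname{rank}Q_T^{-i}.$$
This is at most the increase in rank when $Q_T^i$ is appended to $Q_T^1,\dots,Q_T^{i-1}$. Hence $\sum_i\Delta_T(Q,i)\le\operatorname{rank}Q_T\le N$.

By user secrecy, the expectation of $\Delta_T(Q,i)$ does not depend on which file is requested. For a uniform requested index $\iota$, it follows that
$$\mathbb E\sum_{T\in\mathcal T}\Delta_T(Q,\iota)\le\frac{|\mathcal T|}{m}\,\mathbb E[N]. \tag{3}$$
Since $\beta k_0=\rho\,\mathbb E[N]$, some possible pair $(\iota,Q)$ satisfies
$$k_0\Big(\beta-\sum_T\Delta_T(Q,\iota)\Big)\ge\Big(\rho-\frac{k_0|\mathcal T|}{m}\Big)N>0. \tag{4}$$

Fix this pair and put $A=Q^{-\iota}$. Consider the row vectors $w\in\mathbb F_q^\beta$ such that $wQ_T^\iota$ lies in the row space of $A_T$ for every $T$. The condition for one $T$ has codimension $\Delta_T(Q,\iota)$. These vectors therefore form a space of dimension $\beta'\ge\beta-\sum_T\Delta_T(Q,\iota)$. Let the rows of $S\in\mathbb F_q^{\beta'\times\beta}$ be a basis, and put $E=SQ^\iota$. Then (S1) holds.

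To verify (S2), substitute $X^\iota=S^\top X'$ with $X'\in\mathbb F_q^{\beta'\times k}$. Equation (1) becomes
$$B\pi=\langle X',E\circ\pi\rangle+\langle X^{-\iota},A\circ\pi\rangle .$$
The map $S^\top$ is injective, so $B_R$ determines the first $k_0$ columns of $X'$. A linear functional that is determined by a linear map factors through it. Thus, for each $F$ as in (S2), some $\pi$ supported on $R$ satisfies $B\pi=\langle X',F\rangle$ identically in $X'$ and $X^{-\iota}$. This is (S2). By (4), the static scheme has rate at least $\rho-k_0|\mathcal T|/m$.

Finally, every server belongs to some $T$. By (S1), each linear relation among the columns of $A_s$ therefore also holds among those of $E_s$. We may keep a column basis of $A_s$ and delete the other columns from both matrices. This preserves (S1) and (S2), does not lower the rate, and gives a reduced scheme. ∎

### B. Description of the coded QPIR scheme

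Fix a reduced static scheme. For $\pi\in\mathbb F_q^N$, define the $M\times n$ matrix
$$\Phi(\pi)=(A_1\pi_1|\cdots|A_n\pi_n).$$
Then $\Phi(\pi)G^\top=A\circ\pi$, and so
$$\pi\in P\quad\Longleftrightarrow\quad\text{every row of }\Phi(\pi)\text{ lies in }\mathcal C^\perp. \tag{5}$$
The patterns $\mathcal T$ and $\mathcal R$ do not appear in (5). This is why a condition on $\mathcal C$ will suffice.

Now pass to an extension field $\mathbb K$ with $|\mathbb K|>\max\{n,N\}$, and write $P_{\mathbb K}$ for the $\mathbb K$-span of $P$. Properties (S1), (S2) and (5) persist over $\mathbb K$.

**Lemma V.3.** If $\mathcal C$ satisfies the square condition, there are invertible matrices $\Lambda_s\in\mathbb K^{d_s\times d_s}$ such that $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_n)$ satisfies
$$\pi^\top\Lambda\pi'=0\qquad(\pi,\pi'\in P_{\mathbb K}).$$

*Proof.* Let $\Theta$ be an $M\times M$ matrix of indeterminates. Each $A_s$ has a left inverse $A_s^+$, and substituting $\Theta=(A_s^+)^\top A_s^+$ gives $A_s^\top\Theta A_s=I$. Hence each $\det(A_s^\top\Theta A_s)$ is a nonzero polynomial. Their product has degree $N<|\mathbb K|$, so it is nonzero at some $\Theta\in\mathbb K^{M\times M}$.

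With $\lambda_s$ from Lemma II.1, set
$$\Lambda_s=\lambda_sA_s^\top\Theta A_s .$$
These matrices are invertible. For $\pi,\pi'\in P_{\mathbb K}$,
$$\pi^\top\Lambda\pi'=\sum_{j,l}\Theta_{jl}\sum_{s=1}^n\lambda_s\,\Phi(\pi)_{js}\,\Phi(\pi')_{ls}.$$
Every inner sum vanishes by (5) and Lemma II.1. ∎

**Protocol V.1.** Each file consists of two halves of $\beta$ stripes over $\mathbb K$.

1. **Distribution of entangled state.** The servers share $\sigma(P_{\mathbb K},\Lambda P_{\mathbb K})$ on $N$ qudits of dimension $|\mathbb K|$. Server $s$ holds $d_s$ of them.
2. **Query.** The user runs the query algorithm of Lemma V.1 over $\mathbb K$, independently for the two halves.
3. **Response.** Server $s$ computes the two classical answers $B_s$ and $B'_s$. It applies $\mathsf X(B_s)\mathsf Z(B'_s\Lambda_s^{-1})$ and sends its qudits.
4. **Measurement.** If the servers in $R$ respond, the user measures $\mathsf Z(\pi)$ and $\mathsf X(\Lambda\pi)$ for all $\pi\in P_{\mathbb K}$ supported on $R$.
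5. **Retrieval.** The user recovers both halves by (2) and (S2).

### C. Properties of the coded QPIR scheme

**Lemma V.4.** Protocol V.1 is a correct and symmetric linear stabilizer scheme with user secrecy. Its rate is twice that of the static scheme.

*Proof.* The shared state exists by Lemma V.3. Since $\Lambda$ is block diagonal, $\Lambda\pi$ is supported on $R$ whenever $\pi$ is. By Proposition II.1, the measurement yields $B\pi$ and $(B'\Lambda^{-1})(\Lambda\pi)=B'\pi$. For $R\in\mathcal R$, these values determine both halves of $W^\iota$.

The queries are those of Lemma V.1, which gives user secrecy. The whole received state depends only on $B\pi$ and $B'\pi$ for $\pi\in P_{\mathbb K}$, and by (2) these depend only on $X^\iota$. Finally, $2\beta k_0$ symbols of $\mathbb K$ are retrieved from $N$ qudits. ∎

Lemmas V.2 and V.4 prove the lower bound in Theorem IV.1.

*Remark 3 (Byzantine servers).* The protocol also inherits the error correction of the static scheme. Suppose that the servers in $R$ respond, and that a set $V$ from a known family acts arbitrarily on its own qudits. Assume that $R\setminus(V\cup V')$ contains a member of $\mathcal R$ for all $V,V'$ in the family.

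The outcomes for vectors supported on $R\setminus V$ are unaffected. The user selects any padded file that explains the outcomes on $R\setminus V'$ for some $V'$ in the family. The true one is a candidate. Every candidate agrees with it on all vectors supported on $R\setminus(V\cup V')$, so by (S2) it gives the correct $W^\iota$.

### D. Approximate self-duality

For the rest of this section we work in the plain setting. Let $\mathbb F\subseteq\mathbb F_q$ be a subfield, with $f=[\mathbb F_q:\mathbb F]$. Write $(\mathcal C^\perp)^M$ for the space of $M\times n$ matrices whose rows lie in $\mathcal C^\perp$.

**Definition V.1.** A *pairing of order* $M$ consists of nondegenerate $\mathbb F$-bilinear forms $b_1,\dots,b_n:\mathbb F_q^M\times\mathbb F_q^M\to\mathbb F$. Its *total form* on $(\mathcal C^\perp)^M$ is
$$b(U,U')=\sum_s b_s(U_s,U'_s).$$
The *defect* $\delta_{\mathbb F}(\mathcal C)$ is the infimum of $\operatorname{rank}_{\mathbb F}(b)/(fM)$ over all orders and pairings.

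**Proposition V.1.** For every collusion pattern and every $m$,
$$C_m^{\rm s}\ge\frac{2c}{1+\min\{c,\delta_{\mathbb F}(\mathcal C)\}}.$$
If $\mathbb F=\mathbb F_q$, the same bound holds for $C_m^{\rm stab,s}$.

*Proof.* Fix a pairing of order $M_0$ with normalized rank $\delta$. Take a reduced static scheme of rate $\rho=L/N$, where $L=\beta k$. By taking a direct sum of copies, we can make $N$ arbitrarily large. By (S2), there is a subspace $P_1\subseteq P$ of dimension $L$ on which $\pi\mapsto E\circ\pi$ is bijective.

An orthogonal sum of copies of the pairing gives a pairing $(b_s)$ of order $M'$, with $N\le M'<N+M_0$ and the same normalized rank.

*Local forms.* Choose $\Gamma,\Gamma'\in\mathbb F_q^{M'\times M}$ independently and uniformly, and define
$$\Lambda_s(v,v')=b_s(\Gamma A_sv,\Gamma'A_sv'),\qquad v,v'\in\mathbb F_q^{d_s}.$$
Fix $v\ne0$. Then $u=\Gamma A_sv$ is uniform. If $u\neq0$, the vectors $y$ with $b_s(u,\alpha y)=0$ for all $\alpha\in\mathbb F_q$ form a proper $\mathbb F_q$-subspace. The $d_s$ columns of $\Gamma'A_s$ are independent and uniform. Therefore
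$$\Pr[\Lambda_s(v,\cdot)=0]\le q^{-M'}+q^{-d_s}\le2q^{-d_s}.$$
The left kernel of $\Lambda_s$ thus has expected size at most $3$. Fix $\Gamma,\Gamma'$ for which the $n$ kernel sizes sum to at most $3n$. We can then make each $\Lambda_s$ nondegenerate by adding a form of rank at most $\log_2(3n)$.

Before this correction, $\sum_s\Lambda_s(\pi_s,\pi'_s)=b(\Gamma\Phi(\pi),\Gamma'\Phi(\pi'))$ for $\pi,\pi'\in P_1$, and both arguments lie in $(\mathcal C^\perp)^{M'}$ by (5). After the correction, the $\mathbb F$-rank $\tau$ of this sum on $P_1$ therefore satisfies
$$\tau\le\min\{fL,\ \delta fM'+n\log_2(3n)\}. \tag{6}$$

*The scheme.* We remove the remaining rank with auxiliary qudits, as in [18], [25]. Choose $\mathbb F$-linear bijections $J_s,J'_s:\mathbb F_q^{d_s}\to\mathbb F^{fd_s}$ and $\mathbb F$-linear maps $J_0,J_0':P_1\to\mathbb F^\tau$ such that
$$J_sv\cdot J'_sv'=\Lambda_s(v,v'),\qquad J_0\pi\cdot J_0'\pi'=-\sum_s\Lambda_s(\pi_s,\pi'_s).$$
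Let
$$\mathcal S=\{(J_1\pi_1,\dots,J_n\pi_n,J_0\pi):\pi\in P_1\},$$
and define $\mathcal S'$ likewise from the primed maps. These spaces are orthogonal, and the servers share $\sigma(\mathcal S,\mathcal S')$. Server 1 also holds the last $\tau$ qudits and forwards them unchanged.

The user queries two halves of the file as before. Server $s$ applies $\mathsf X(x_s)\mathsf Z(y_s)$, where $x_s$ and $y_s$ are defined by
$$J_sv\cdot x_s=\operatorname{Tr}_{\mathbb F_q/\mathbb F}(B_sv),\qquad J'_sv\cdot y_s=\operatorname{Tr}_{\mathbb F_q/\mathbb F}(B'_sv)\qquad\text{for all }v.$$
The user learns exactly the traces of $B\pi$ and $B'\pi$ for $\pi\in P_1$. As $P_1$ is an $\mathbb F_q$-space, these determine $B\pi$ and $B'\pi$. Correctness and both secrecy properties follow as in Lemma V.4.

The rate is $2L/(N+\tau/f)$. By (6), as $N\to\infty$ it is at least $2\rho/(1+\min\{\rho,\delta\})-o(1)$. Now let $\rho\to c$ and $\delta\to\delta_{\mathbb F}(\mathcal C)$. ∎

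Taking $\mathbb F=\mathbb F_q$ proves Theorem IV.4(a).

### E. Proof of Theorem IV.3

By Proposition V.1, it suffices to show that $\delta_{\mathbb F_p}(\mathcal C)\le\epsilon$ for most codes. The idea is to realize $\mathcal C^\perp$ as a specialization of each of two mutually orthogonal polynomial matrices.

Put $r=n-k\le n/2$. Let $M_1$ be an $r\times r$ matrix, and $M_2,M_3$ two $r\times(n-2r)$ matrices, whose entries are distinct indeterminates $x_1,\dots,x_\nu$. Here $\nu\le n^2$. Define
$$H=(\,I\mid M_1\mid M_2\,),\qquad H'=(\,-M_1^\top-M_3M_2^\top\mid I\mid M_3\,).$$
Then $HH'^\top=0$, and every entry has degree at most one in each variable.

Fix an integer $w\ge n^3/\epsilon$. Let $V_j\subset\mathbb F_p[x_1,\dots,x_\nu]$ be the space of polynomials of degree less than $j$ in each variable. Multiplication by an entry of $H$ or $H'$ maps $V_w$ into $V_{w+1}$. Put $v=\dim V_{w+1}=(w+1)^\nu$.

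*Most codes have two good specializations.* Call $\theta\in\mathbb F_q^\nu$ *free* if no nonzero element of $V_{w+1}$ vanishes at $\theta$. By the Schwartz–Zippel lemma, the fraction of points that are not free is at most $\zeta=\nu w\,p^{v-e}$.

The map $\theta\mapsto H(\theta)$ takes each of the $q^{rk}$ matrices of the form $(I\mid *\mid *)$ equally often. The same holds for $H'$ and the form $(*\mid I\mid *)$. For each form, at most $\zeta q^{rk}$ matrices have no free preimage.

An MDS code has exactly one parity-check matrix of each form. If $q\ge2r\binom nr$, there are at least $q^{rk}/2$ MDS codes, by the Schwartz–Zippel lemma applied to the maximal minors. Hence, for all but a fraction $4\zeta$ of them, there are free points $\theta,\theta'$ such that $H(\theta)$ and $H'(\theta')$ both generate $\mathcal C^\perp$. For large $e$ we have $4\zeta\le\eta$, uniformly in $p$. Fix such a code and such points.

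*Polynomial coordinates.* There are $u_1,\dots,u_e\in\mathbb F_q^v$ such that
$$\varphi:V_{w+1}^e\to\mathbb F_q^v,\qquad \varphi(a_1,\dots,a_e)=\sum_j a_j(\theta)u_j$$
is an $\mathbb F_p$-linear bijection. To see this, suppose that $j<e$ vectors have been chosen and give an image of dimension $jv$. For uniform $u$ and nonzero $a\in V_{w+1}$, the vector $a(\theta)u$ is uniform. It lies in the current image with probability $p^{(j-e)v}\le p^{-v}$. There are only $p^v-1$ such polynomials, so some $u$ raises the dimension by $v$. Construct $\varphi'$ from $\theta'$ in the same way.

*The pairing.* Let $\ell$ extract the coefficient of $(x_1\cdots x_\nu)^w$. For every $s$, define
$$b_s\big(\varphi(a),\varphi'(a')\big)=\sum_{j=1}^e\ell(a_ja'_j).$$
This form is nondegenerate, since each monomial of $V_{w+1}$ pairs with exactly one monomial. We have obtained a pairing of order $v$.

For $a^{(1)},\dots,a^{(r)}\in V_w^e$, consider the matrix $U\in(\mathcal C^\perp)^v$ with columns
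$$U_s=\sum_{i=1}^rH_{is}(\theta)\,\varphi(a^{(i)})=\varphi\Big(\sum_{i=1}^rH_{is}\,a^{(i)}\Big).$$
These matrices form an $\mathbb F_p$-subspace $\mathcal U$ of codimension $re(v-w^\nu)$. Define $\mathcal U'$ similarly from $H'$ and $\varphi'$. For $U\in\mathcal U$ and $U'\in\mathcal U'$,
$$b(U,U')=\sum_{i,i',j}\ell\Big(a^{(i)}_j\,a'^{(i')}_j\sum_sH_{is}H'_{i's}\Big)=0 .$$
The rank of $b$ is therefore at most the sum of the two codimensions. This gives
$$\delta_{\mathbb F_p}(\mathcal C)\le2r\Big(1-\Big(\frac{w}{w+1}\Big)^\nu\Big)\le\frac{2r\nu}{w+1}\le\epsilon .$$
The pairing does not depend on $\mathcal T$ or $m$, so the theorem follows. ∎

### F. Proof of Theorem IV.4(b)

We first give a static version of the scheme of Zhang and Ge [8]. Put $\mu=\binom nk$ and $\beta=\binom{n-t}{k}$. By Remark 1, we may assume $q\ge\mu$.

Let $a_K$, indexed by the $k$-subsets $K\subseteq[n]$, be the columns of a generator matrix of a $[\mu,\mu-\beta]$ MDS code. Server $s$ has one coordinate $(s,K)$ for each $K\ni s$, so $N=k\mu$. Column $(s,K)$ of $A$ is $a_K$. Fix distinct sets $K_1,\dots,K_\beta$, and let row $j$ of $E$ be the indicator of the coordinates $(s,K_j)$.

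A set of $t$ servers meets exactly $\mu-\beta$ sets $K$, and the corresponding $a_K$ form a basis. So the row space of $A_T$ contains every vector whose entries depend only on $K$. This proves (S1).

Since $\mathcal C$ is MDS, the substitution $y_K=\sum_{s\in K}\pi_{s,K}\,g_s$ is invertible for each $K$. In these variables, $P$ is defined by $\sum_Ka_Ky_K^\top=0$. Hence $P$ projects bijectively onto the coordinates belonging to any $\beta$ of the sets $K$. The rows of $E\circ\pi$ are the vectors $y_{K_j}^\top$, which proves (S2). The rate is $\beta/\mu=z$.

For the quantum scheme, take $\mu$ copies of this static scheme, with one qudit per coordinate, and let $\mathcal S=P^{\oplus\mu}$. Order the sets $K$ cyclically. In copy $j$, call the coordinates of the $\beta$ consecutive sets starting at position $j$ *pivots*. Then $\mathcal S$ projects bijectively onto the pivots.

Each $(s,K)$ is a non-pivot in exactly $\mu-\beta$ copies. Server by server, we can therefore identify the non-pivots with the coordinates of $\mu-\beta$ further copies of the static scheme. Every vector of $P^{\oplus(\mu-\beta)}$ on the non-pivots has a unique extension to the pivots that is orthogonal to $\mathcal S$. Let $\mathcal S'$ be the space of these extensions.

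The servers share $\sigma(\mathcal S,\mathcal S')$. All $2\mu-\beta$ copies use separate stripes and independent queries. The answers of the first $\mu$ copies are applied as $\mathsf X$ operations. Those of the other copies are applied as $\mathsf Z$ operations on the non-pivots. By Proposition II.1 and (2), the user obtains the desired stripes of every copy and nothing else. The rate is
$$\frac{(2\mu-\beta)\,\beta k}{\mu\cdot k\mu}=2z-z^2. \qquad∎$$

## VI. Converse

### A. Proof of the upper bound in Theorem IV.1

The first step is the argument of [1, Theorem IV.1]. In a linear QPIR scheme, the state of $\mathcal A_R$ depends on the files only through the vectors $(Y_s^\top Q_s,Y_s^\top Q'_s)$ with $s\in R$. These vectors must therefore determine $W^\iota$.

Sending them directly gives a linear PIR scheme with the same queries and half the rate. Thus $C_m^{\rm lin}\le2c_m$, and Lemma V.2 completes the proof. ∎

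### B. Proof of Theorem IV.2

The bound $c\ge1-k/n$ is the case $t=1$ of the static scheme in Section V-F. It remains to prove the first inequality. We show that a nearly optimal scheme has a decoding space that is almost a multiple of $\mathcal C^\perp$ and almost isotropic. A word of weight one makes these two properties incompatible.

Suppose that the inequality fails for every $\gamma(n)>0$. Then, for some $k$ and $r=n-k\ge1$, there is a sequence of linear QPIR schemes with $m\to\infty$ and rate at least $2r/n-o(1)$. Their codes violate the square condition, and the codes and fields may vary. Write $D=\sum_sd_s$, $d=D/n$ and $L=\beta k$, so that $L\ge2rd-o(D)$. We write $a\approx b$ for $a-b=o(D)$.

*Step 1: The decoding space.* Join the two query matrices of server $s$ into one matrix $Q_s$ with $2d_s$ columns. By Section VI-A, this defines a linear PIR scheme. By (3), there is a possible pair $(\iota,Q)$ with $\sum_s\Delta_{\{s\}}(Q,\iota)=o(D)$.

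Put $A=Q^{-\iota}$ and $P=\{\pi\in\mathbb F_q^{2D}:A\circ\pi=0\}$. Let $\mathcal N_s$ be the column space of $A_s$, of dimension $\nu_s\le2d_s$, and define
$$\mathcal Z=\{U=(U_1|\cdots|U_n):U_s\in\mathcal N_s,\ UG^\top=0\}.$$
The map $\Phi$ sends $P$ onto $\mathcal Z$, with kernel $\bigoplus_s\ker A_s$.

By correctness, $\pi\mapsto Q^\iota\circ\pi$ has rank $L$ on $P$. On $\ker A_s$ its rank is $\Delta_{\{s\}}(Q,\iota)$. Hence $\dim\mathcal Z\ge L-o(D)$.

On the other hand, $\mathcal C^\perp$ is MDS, so any $r$ columns determine an element of $\mathcal Z$. Thus $\dim\mathcal Z$ is at most the sum of the $r$ smallest $\nu_s$, which is at most $\frac rn\sum_s\nu_s\le2rd$. All these inequalities are tight up to $o(D)$. Since $1\le r<n$, it follows that
$$\nu_s\approx2d_s\approx2d\quad\text{for all }s,\qquad \dim P\approx\dim\mathcal Z\approx L\approx2rd. \tag{7}$$

*Step 2: A common query space.* The elements of $\mathcal Z$ that vanish in $r-1$ prescribed columns form a space of dimension at least $2d-o(D)$. Each has the form $uh$, where $u$ is a column vector and $h\in\mathcal C^\perp$ is a fixed word that is nonzero in all the other $k+1$ positions. So $u\in\mathcal N_s$ for each of those positions.

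Any two servers lie in a common set of size $k+1$. Hence $\dim(\mathcal N_1\cap\mathcal N_s)\approx2d$ for all $s$. By (7), the space $\mathcal N=\bigcap_s\mathcal N_s$ has dimension $\approx2d$.

*Step 3: The decoding space is almost isotropic.* Let $\omega=\bigoplus_s\omega_s$ be the standard symplectic form on $\mathbb F_q^{2D}$. Let $2b$ be its rank on $P$, and put $a=\dim P-2b$.

For each value of the desired file, average the received state over the other files. This gives $q^L$ states with mutually orthogonal supports. The displacements produced by the other files form a subspace whose annihilator is $P$. Each averaged state commutes with the Weyl operators of that subspace.

The averaged states therefore lie in the algebra spanned by the Weyl operators of its symplectic complement. This complement is the image of $P$ under the isometry $(x,y)\mapsto(y,-x)$. The algebra is thus isomorphic to a direct sum of $q^a$ full matrix algebras of size $q^b$. It contains at most $q^{a+b}$ nonzero, mutually orthogonal positive operators.

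Hence $L\le a+b=\dim P-b$, and (7) gives $b=o(D)$.

*Step 4: The contradiction.* Choose linear maps $\psi_s:\mathcal N\to\mathbb F_q^{2d_s}$ with $A_s\psi_s=\mathrm{id}$, and put $\Omega_s(u,u')=\omega_s(\psi_su,\psi_su')$. The image of $\psi_s$ has codimension $o(D)$, so $\operatorname{rank}\Omega_s\approx2d$.

For $h\in\mathcal C^\perp$ and $u\in\mathcal N$, the vector $\pi(h,u)=(h_s\psi_su)_s$ lies in $P$. Moreover,
$$\omega\big(\pi(h,u),\pi(h',u')\big)=\sum_sh_sh'_s\,\Omega_s(u,u').$$
For fixed $h$ and $h'$, this form in $(u,u')$ has rank at most $2b$.

Since the square condition fails, the unit vector at some position $s_0$ is a sum of at most $n$ products $h\star h'$. Adding the corresponding forms gives $\operatorname{rank}\Omega_{s_0}\le2nb=o(D)$. This contradicts $\operatorname{rank}\Omega_{s_0}\approx2D/n$. ∎

## VII. Conclusion

For storage codes satisfying the square condition, entanglement exactly doubles the asymptotic linear PIR capacity, whatever the collusion and response patterns are. For these codes, every improvement of the classical asymptotic linear rate gives a quantum improvement of twice the size. For MDS codes, the square condition characterizes this behavior. Almost all MDS codes of rate at least $1/2$ over fields of large extension degree come close to it in the plain setting, through encodings that are linear over the prime field.

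Three questions are left open. The first concerns codes of rate below $1/2$ under collusion strong enough that $c\le1/2$, where we have only the bounds of Theorem IV.4. The second is whether Theorem IV.3 extends, for all collusion patterns, to large prime fields, where there is no proper subfield to use. The third is whether the rates of nonlinear classical schemes can be doubled as well.
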